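# Everybody's Friend: The Heaviest Load in Personalized Federated Learning with One Model per Client

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedeRiCo, each of $K$ clients hosts one model and divides one unit of collaboration weight among all the models. The method is meant to work without a server, yet nothing in it limits the total weight, or *load*, that falls on a single host. We ask whether its objective can favor a hidden server. At a local maximum the load can approach $K-1$. At a global maximum, for arbitrary data and model classes, the worst case is
$$(1+o(1))\sqrt{\log_2K\cdot\log_2\log_2K},$$
and linear regression attains it. More generally, if no $r$ clients can improve the objective by replacing their models, the sharp bound has the additional term $\log_2(K/r)$. The same quantity determines how much a client can gain by leaving. As a consequence, maximum Nash welfare with $n$ agents and $n$ identical public decisions guarantees exactly an $\exp(-(1+o(1))\sqrt{\ln n\ln\ln n})$ fraction of the proportional share. The known guarantee for general decisions is $1/n$.

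## 1 Introduction

Decentralized federated learning (FL) lets clients train together when no coordinator is available or trusted. In FedeRiCo (Sui et al., 2022), client $j$ hosts a model $\phi_j$, and client $i$ gives that model a weight $w_{ij}$ according to its loss on client $i$'s data. These weights govern both prediction and training.

Every row of the weight matrix sums to one, so all clients take the same amount from the federation. What client $j$ provides is the column sum $L_j=\sum_iw_{ij}$, which we call its load. A client with load close to $K$ supplies almost every prediction and receives almost every gradient. It is then a server in all but name.

A small example shows that this can happen. Give $K-1$ clients the loss $\phi^2/2$, and give the last client the loss $(\phi-D)^2/2$ with $D$ large. Place one model near $0$ and all the others near $D$. Gradient steps do not escape this arrangement, and the first model has load almost $K-1$. However, the objective rises as soon as a second client copies the popular model. This suggests our question: *how heavy can a load be when replacing models no longer helps?*

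One might expect a constant, since the average load is one and there are enough models for everybody. The difficulty is that every copy overwrites another model, and all the other models may be nearly indispensable to somebody.

**Our contributions** We identify the objective that FedeRiCo optimizes with moving-average losses. We determine the largest possible load, including the leading constant, for every notion of stability between single replacements and global optimality. We also determine the largest gain available to clients who leave. The upper bounds need no assumption on the losses, and the lower bounds use strongly convex least squares.

**Paper outline** Section 2 reviews earlier work, and Section 3 states the results. Section 4 builds the worst-case federation, and Section 5 concludes. The appendix contains all proofs.

## 2 Related work

**Personalized FL** FedFomo (Zhang et al., 2021) learns pairwise collaboration weights, and FedEM (Marfoq et al., 2021) fits shared mixture components. Sui et al. (2022) prove convergence to stationarity for the all-to-all version of FedeRiCo with accumulated losses, and run a moving-average version in their experiments. To our knowledge, the loads that these weights create have not been bounded.

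**Mixture likelihoods** When mixing weights are free, Lindsay (1983) characterizes the maximum likelihood mixture by a uniform bound on its gradient function. Theorem 2 gives the sharp counterpart of that bound for $K$ observations and $K$ equally weighted components. Jin et al. (2016) construct bad local maxima by misallocating components among distant clusters, and our introductory example is of this kind. Relocating underused components is a familiar heuristic (Fritzke, 1997; Ueda et al., 2000). Balance can also be imposed by a penalty (Shazeer et al., 2017) or a transport constraint (Mena et al., 2020). We study the balance that the likelihood provides by itself.

**Fair public decisions** The closest results concern maximum Nash welfare, the rule that maximizes the product of the agents' utilities. Conitzer et al. (2017) prove that it gives each of $n$ agents a $1/n$ fraction of her round robin share. They also give an instance with $n$ issues in which the fraction is $O(\log n/n)$. Garg et al. (2021) obtain the $1/n$ guarantee for selecting public goods. Fain et al. (2018) obtain additive guarantees from a smoothed objective.

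Our problem is the case of $n$ *identical* issues, in which the round robin and proportional shares coincide. Proposition 2 adapts the single-swap argument of Conitzer et al., and the one-level case of our construction resembles their instance. Our results show that single swaps cannot improve the guarantee beyond $n^{-1+o(1)}$. The improvement to $n^{-o(1)}$ comes from exchanging many models at once.

## 3 The Load of a Collaborator

### 3.1 Problem formulation

Let $\ell_i(\phi)\in\mathbb R$ be the total loss of model $\phi$ on the data of client $i\in[K]$. For $\Phi=(\phi_1,\dots,\phi_K)$, define
$$
Z_i(\Phi)=\sum_je^{-\ell_i(\phi_j)},\qquad w_{ij}=\frac{e^{-\ell_i(\phi_j)}}{Z_i(\Phi)},\qquad L_j=\sum_iw_{ij},\qquad F(\Phi)=\sum_i\ln Z_i(\Phi).\tag{1}
$$
Up to a constant, $F$ is the log-likelihood of an equal-weight mixture. We call $-\ln Z_i$ the soft minimum loss of client $i$.

With all-to-all communication, momentum $\beta\in(0,1]$ and step size $\eta>0$, a round of FedeRiCo is
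$$
\hat\ell_{ij}\leftarrow(1-\beta)\hat\ell_{ij}+\beta\ell_i(\phi_j),\qquad \hat w_{ij}\propto e^{-\hat\ell_{ij}},\qquad \phi_j\leftarrow\phi_j-\eta\sum_i\hat w_{ij}\nabla\ell_i(\phi_j),\tag{2}
$$
where each row of $\hat w$ sums to one.

**Proposition 1 (Objective).** *For differentiable losses, the fixed points of (2) correspond exactly to the stationary points of $F$, and have $\hat w=w$. If the losses are $S$-smooth and $\eta\le1/(KS)$, no round increases*
$$J(\Phi,\hat w)=\sum_{i,j}\hat w_{ij}\big(\ell_i(\phi_j)+\ln\hat w_{ij}\big).$$
*Moreover, $\min_{\hat w}J(\Phi,\hat w)=-F(\Phi)$.*

We call $\Phi$ **$r$-stable** if $F$ cannot be increased by replacing at most $r$ of its models with arbitrary models. The $K$-stable configurations are the global maximizers.

### 3.2 Replacing one model

Clients already download each other's models, so copying a model is a natural addition to (2).

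**Proposition 2 (One copy).** *Let $L=\max_jL_j>1$. Overwriting the least loaded model with the most loaded one multiplies $e^F$ by at least $2^L(L-1)/(K-1)$. Hence every $1$-stable configuration satisfies $(L-1)2^L\le K-1$.*

For example, the load is then below $2.6$ with ten clients, and below $7.4$ with a thousand.

### 3.3 Replacing many models

Define
$$\Lambda(K,r)=\ln(K/r)+\sqrt{\ln K\,\ln\ln K}.$$
In both theorems, $o(1)$ tends to zero as $K\to\infty$, uniformly in $1\le r\le K$ and in the losses.

**Theorem 1 (Heaviest load).** *Every $r$-stable configuration satisfies*
$$\max_jL_j\le(1+o(1))\frac{\Lambda(K,r)}{\ln2}.$$
*This holds even if stability is required only against copies of existing models. Conversely, there are strongly convex least-squares losses and an $r$-stable configuration with $\max_jL_j\ge(1-o(1))\Lambda(K,r)/\ln2$.*

**Theorem 2 (Gain from leaving).** *Every $r$-stable configuration satisfies*
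$$\sup_\psi\sum_i\frac{e^{-\ell_i(\psi)}}{Z_i(\Phi)}\le e^{(1+o(1))\Lambda(K,r)}.\tag{3}$$
*In particular, every client has*
$$-\ln Z_i(\Phi)-\inf_\psi\ell_i(\psi)\le(1+o(1))\Lambda(K,r).$$
*In the examples of Theorem 1, this difference is at least $(1-o(1))\Lambda(K,r)$ for some client.*

The upper bounds are proved in Appendix B, and the lower bounds in Appendix C.

**Remark 1** Suppose $m$ clients leave and choose $m$ models of their own. Summing (3) over those models shows that some member improves its soft minimum loss by at most $(1+o(1))\Lambda(K,r)$. For the Nash welfare statement in the abstract, take $m=1$ and $r=K$, and read $e^{-\ell_i}$ as a utility. The proofs allow zero utilities, provided every $Z_i$ is positive.

**Remark 2** Both one model per client and the moving average matter. Suppose there are only $K/2$ models, and take $K/2$ mutually distant groups of clients, all but one of them singletons. Each group must receive one model, so the optimum has a load close to $K/2+1$, although the average load is two. With accumulated losses, the objective of Sui et al. gives each client its own free mixing weights. Then $K$ identical clients can all use a single model at a global optimum.

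**Remark 3** Load also measures traffic. If client $i$ draws one neighbor $j$ with probability $w_{ij}$ and returns the unweighted gradient, the model update is unbiased. Client $j$ then serves $L_j$ such requests in expectation.

## 4 A Worst-Case Federation

The aim is to make $L$ clients share one model while every other model is too valuable to overwrite. We protect the other models with a hierarchy. Each client in it relies almost entirely on a model of its own, and slightly on all the models one level up. These small contributions make the models more valuable at each level.

We first use finitely many *types* of model, and specify likelihoods $u_i(c)\ge0$ in place of $e^{-\ell_i}$. Appendix C converts them to least-squares losses.

**Levels** Fix $\gamma\in(0,1/2)$ and put $s=\ln(K/r)$. Let
$$T_0=0,\qquad T_1=\max\{0.8,\ s-20\ln\ln K\},\qquad T_{k+1}=T_k+\max\{0.7,\ \ln T_k\}\quad(k\ge1).$$
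If $s>(\ln K)^{2/3}$, take $h=1$. Otherwise let $h$ be the first index with $T_h\ge T_1+(1-\gamma)\sqrt{\ln K\ln\ln K}$. Write $T=T_h$ and $L=\lfloor T/\ln2\rfloor$. For large $K$,
$$(1-\gamma-o(1))\Lambda(K,r)\le T\le\ln K.\tag{4}$$
The level sizes are
$$N_h=L-1,\qquad N_k=\lceil T^8e^{T-T_k}N_{k+1}\rceil\quad(1\le k<h),\qquad N_0=K-L-\sum_{1\le k<h}N_k.$$

**Models and clients** For $k<h$, the set $V_k$ contains $N_k$ types. The set $V_h$ contains a single type. There are two further types, $\star$ and $\dagger$. The clients are listed below, and all unlisted likelihoods are zero.

- For each $k<h$ and $v\in V_k$, one client has likelihood $1$ for $v$. It has likelihood $a_k=T_{k+1}/(N_k-T_{k+1}N_{k+1})$ for every type in $V_{k+1}$.
- There are $L-1$ special clients with likelihood $1$ for $\star$.
- One more special client has likelihood $1$ for $\dagger$ and $1/(2^L-1)$ for $\star$.

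**Reference configuration** Take one model of every type in $V_0,\dots,V_{h-1}$, together with $L-1$ models of the type in $V_h$ and one model of type $\star$. This makes $K$ models in all.

The model $\star$ has load $L$, and the last client would gain $\ln(2^L-1)$ by leaving. We prove that every change of at most $r$ models to a different multiset of types strictly decreases $F$.

## 5 Conclusion and Future Work

The objective behind FedeRiCo resists a hidden server, even though gradient steps can leave one in place. Single copies reduce the worst load from nearly $K$ to about $\log_2K$. Global optimality reduces it to about $\sqrt{\log_2K\log_2\log_2K}$, and no further.

These results concern training losses and stable configurations of the all-to-all objective. They do not describe the trajectory of the $\epsilon$-greedy protocol, and we give no efficient way to reach $r$-stability for large $r$. Our examples use high dimension and different designs for different clients. Whether the load is bounded for least squares with a common design remains open.

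# Appendix

## A Derivations

**Proof of Proposition 1** At a fixed point, $\hat\ell_{ij}=\ell_i(\phi_j)$ and hence $\hat w=w$. The first claim follows from $\nabla_{\phi_j}F=-\sum_iw_{ij}\nabla\ell_i(\phi_j)$.

The free-energy identity of Neal and Hinton (1998) reads $J=-F+\sum_i\mathrm{KL}(\hat w_i\|w_i)$, which gives the minimum over $\hat w$. For the descent claim, let $f_j=\ln(\hat w_{ij}/w_{ij})$ and $\pi^\theta_j\propto w_{ij}e^{\theta f_j}$. The weight update moves $\hat w_i$ from $\pi^1$ to $\pi^{1-\beta}$. For $\theta\ge0$,
$$\frac{d}{d\theta}\mathrm{KL}(\pi^\theta\|w_i)=\theta\operatorname{Var}_{\pi^\theta}f\ge0,$$
so this update does not increase $J$. The model update is a gradient step on a $KS$-smooth function, so it does not increase $J$ either. ∎

**The introductory example** Use coordinates $x$ centered at $(0,D,\dots,D)$. As $D\to\infty$, $F$ converges locally in $C^2$ to
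$$-\frac{(K-1)x_1^2}{2}+\ln\sum_{j\ge2}e^{-x_j^2/2}.$$
This function has a nondegenerate maximum at $0$. Hence $F$ has a strict local maximum nearby, at which $L_1\to K-1$.

**Ratios** Suppose models are overwritten by copies so that model $j$ appears $n_j$ times. Then $Z_i$ is multiplied by $\sum_jn_jw_{ij}$, which we call the *ratio* of client $i$. The product of the ratios is the factor by which $e^F$ changes. In particular, overwriting $k$ by $j$ gives the factor
$$\prod_i(1+w_{ij}-w_{ik})\ge\prod_i(1+w_{ij})\prod_i(1-w_{ik}).\tag{5}$$

**Proof of Proposition 2** Since $1+x\ge2^x$ on $[0,1]$, the first product on the right of (5) is at least $2^L$. The least load satisfies $L_k\le(K-L)/(K-1)$. The second product is therefore at least $1-L_k\ge(L-1)/(K-1)$. ∎

## B Proof of the Upper Bounds

### Proof of the upper bound in Theorem 1

For $q>0$, define
$$g_j(q)=\sum_i\ln(1+qw_{ij}),\qquad p(q)=\max_j\frac{g_j(q)}q,\qquad\lambda=p(1).$$
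Thus $p(q)$ is the best gain per copy from adding $q$ copies of one model. By concavity, $g_j(q)/q$ and $p(q)$ are nonincreasing. Since $L_j\ln2\le\lambda$, it suffices to prove
$$\lambda\le(1+o(1))\Lambda(K,r).\tag{6}$$
Put $s=\ln(K/r)$. We may assume $\lambda\ge s+\sqrt{\ln K}$, so that $\lambda$ is large and $\ln K\le\lambda^2$. Set
$$\rho=\lambda^{-4},\qquad\delta=\lambda^{-3},\qquad B=\lambda(\ln\lambda)^2.$$
We use $\ln(1+x)\ge x(1-x/2)$ for $x\ge0$, together with
$$
-\ln(1-x)\le\begin{cases}x/(1-\rho),&0\le x\le\rho,\\ 2x,&0\le x\le1/2,\\ x\ln(1/\rho)/(1-\rho),&0\le x\le1-\rho.\end{cases}\tag{7}
$$
The idea is that heavy models need the support of many slightly lighter ones, and that $K$ clients can supply only a few such layers.

**(1) Some models are heavy.** Stability and (5) give
$$\sum_i-\ln(1-w_{ij})\ge\lambda\qquad\text{for every }j.\tag{8}$$
Call a model *private* if some client gives it weight at least $1-\rho$. Choose one such client as its *patron*. Distinct private models have distinct patrons. The number $H$ of non-private models therefore equals the number of non-patrons.

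Let $X_j$ be the weight that $j$ receives from patrons of other models, and let $U_j$ be the weight it receives from non-patrons. Then $\sum_jU_j=H$. Every term of $X_j$ is at most $\rho$, so $(1-\rho/2)X_j\le\lambda$ and $X_j\le\lambda+1$. By (7), these terms contribute at most $X_j+1/2$ to (8).

Write $N(t)=|\{j:X_j>t\}|$ and $\bar t=\lambda-10\ln\lambda$. At least half of the non-private models have $U_j\le2$. For those, (7) and (8) give $\lambda\le X_j+9\ln\lambda$. If $H=0$, the model attaining $p(1)$ has $\lambda\le X_j+\ln2$. In both cases,
$$N(\bar t)\ge\max\{1,H/2\}.\tag{9}$$

**(2) Patrons give little weight to other models.** The *leak* of a private model is the total weight that its patron gives to other models. Each leak is at most $\rho$, and the leaks sum to $\sum_jX_j$.

Let $A_t$ be the set of private models with $U_j\le\delta$ and $X_j\le t$. By (7) and (8),
$$\text{every model in }A_t\text{ has leak at most }e^{t+1-\lambda}.\tag{10}$$
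For $t\le\bar t$, (9) shows that at most $N(t)+H/\delta\le(1+2/\delta)N(t)$ private models lie outside $A_t$. Therefore
$$\text{the private models outside }A_t\text{ have total leak at most }N(t)/2.\tag{11}$$
Taking $t=1$ gives $N(1)\le\sum_jX_j\le Ke^{2-\lambda}+N(1)/2$. Since $\lambda\ge s+3$,
$$N(1)\le r.\tag{12}$$

**(3) Counting layers.** Call $t$ *regular* if
$$\omega(t):=\sum_{\substack{1\le q\le r\\ t<p(q)\le t+4\ln\lambda}}\frac1q\le B.$$
Lemma 1 below shows the following for regular $t\in[s+2\ln\lambda,\bar t]$: every model $j$ receives at most $t+\ln B+6$ from the patrons of $A_t\setminus\{j\}$.

Put $\Delta=\ln B+7$ and $t_k=s+2\ln\lambda+k\Delta$. If $t_0>\bar t$, then (14) below already holds. Otherwise let $\nu$ be the largest index with $t_\nu\le\bar t$.

Suppose $k<\nu$ and $t_k$ is regular. Each model counted by $N(t_{k+1})$ receives at least one unit from the leaks of models outside $A_{t_k}$. Apply (10) to $A_{t_{k+1}}\setminus A_{t_k}$, and (11) to the rest. This gives
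$$N(t_{k+1})\le N(t_k)e^{t_{k+1}+1-\lambda}+\tfrac12N(t_{k+1}).$$
All these counts are positive by (9), so
$$\ln N(t_k)-\ln N(t_{k+1})\ge\lambda-t_{k+1}-2\ge(\nu-k-1)\Delta.\tag{13}$$

Each $q$ contributes to $\omega(t_k)$ for at most four values of $k$, because $\Delta\ge\ln\lambda$. Hence at most $4(1+\ln K)/B$ of the $t_k$ are irregular. For those, the left side of (13) is still nonnegative, and the right side is at most $\lambda$. Summing over $k<\nu$ gives
$$\frac{\nu(\nu-1)}2\Delta\le\ln K+\frac{4\lambda(1+\ln K)}B=(1+o(1))\ln K.$$
Now $\lambda\le s+12\ln\lambda+(\nu+1)\Delta$ and $\Delta=(1+o(1))\ln\lambda$. Therefore
$$\lambda\le s+O(\ln\lambda)+(1+o(1))\sqrt{2\ln\lambda\,\ln K}.\tag{14}$$
If $\lambda\le\sqrt{\ln K}\,\ln\ln K$, then $2\ln\lambda\le(1+o(1))\ln\ln K$, and (6) follows. Otherwise the last two terms of (14) are $o(\lambda)$, and (6) follows again. ∎

**Lemma 1.** *In the setting above, let $t\in[s+2\ln\lambda,\bar t]$ be regular. Then every model $j$ receives weight at most $t+\ln B+6$ from the patrons of $A_t\setminus\{j\}$.*

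*Proof.* We first establish two exchange inequalities, valid for any $0\le t'\le\lambda$. Let $R\subseteq A_{t'}\setminus\{j\}$ have size $q$, where $1\le q\le r$. Suppose each patron of $R$ gives $j$ weight at least $a>0$. We claim that
$$\min\{1,\ qa/\lambda\}\le e^{t'+3-p(q)},\tag{15}$$
$$g_j(q)/q\le t'+3+\ln\frac1{qa}\qquad\text{if }qa\le1.\tag{16}$$

*Deleting $R$.* Non-patrons give $R$ total weight at most $\delta q$, so at most $2\delta q$ of them lose more than half their weight when $R$ is deleted. For each of these clients, fill one vacancy with a copy of the model it weights most, and put $c_i=1/K$. For every other client who is not a patron of $R$, put $c_i=1-\sum_{k\in R}w_{ik}$.

Every client who is not a patron of $R$ now has ratio at least $c_i$, and $c_i\le1$. By (7),
$$\sum_i-\ln c_i\le2\delta q\ln K+2\delta q+\frac{qt'}{1-\rho}\le q(t'+1).$$
There remain $n$ vacancies, with $(1-2\delta)q\le n\le q$.

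*Proof of (15).* Let $j'$ attain $p(q)$. Insert $m=\lfloor q/\lambda\rfloor$ copies of $j$, and $m'=n-m\ge(1-2/\lambda)q$ copies of $j'$. The original model $j$ is still present, so a patron of $R$ has ratio at least
$$(m+1)a+m'w_{ij'}\ge\min\{1,qa/\lambda\}\,(1+m'w_{ij'}).$$
Every other client has ratio at least $c_i(1+m'w_{ij'})$. Stability gives
$$0\ge q\ln\min\{1,qa/\lambda\}-q(t'+1)+g_{j'}(m').$$
Since $g_{j'}(m')\ge m'p(q)\ge q(p(q)-2)$, this proves (15).

*Proof of (16).* Instead insert $n$ copies of $j$. A patron of $R$ has ratio at least
$$(n+1)w_{ij}\ge\frac{(n+1)a}{1+na}(1+nw_{ij})\ge\frac{qa}3(1+nw_{ij}).$$
Every other client has ratio at least $c_i(1+nw_{ij})$. Stability and $g_j(n)\ge g_j(q)-2\delta\lambda q$ now give (16).

*The largest weights.* List the weights on $j$ from the patrons of $A_t\setminus\{j\}$ as $a_1\ge a_2\ge\cdots$, padded with zeros. Let $Q\le r$ be the largest integer such that
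$$qa_q<1/B\quad\text{and}\quad p(q)>t\qquad\text{for all }q\le Q.$$
We have $Q\ge1$, since $a_1\le\rho$ and $p(1)=\lambda$. If $q\le Q$ and $p(q)>t+4\ln\lambda$, then (15) gives $qa_q\le e^3\lambda^{-3}$. Consequently,
$$\sum_{q\le Q}a_q\le\frac{\omega(t)}B+e^3\lambda^{-3}(1+\ln K)\le2.$$
It remains to show that $\tau=\sum_{q>Q}a_q$ is at most $t+\ln B+4$.

*Case $Q<r$.* Put $q=Q+1$. Then $qa_q\le2Qa_Q<2/B$. As $\tau\le\lambda+1$,
$$g_j(q)/q\ge(1-1/B)\tau\ge\tau-1.$$
If $p(q)\le t$, this gives $\tau\le t+1$. Otherwise $qa_q\ge1/B$ by the choice of $Q$, and (16) gives $\tau\le t+\ln B+4$.

*Case $Q=r$.* Here $p(r)>s+2\ln\lambda$. Fewer than $r$ patrons of $A_1\setminus\{j\}$ give $j$ weight at least $1/K$. Otherwise (15), with $t'=1$, $q=r$ and $a=1/K$, would give $e^{-s}/\lambda\le e^{4-s}/\lambda^2$, which is false.

By (12), we also have $|A_t\setminus A_1|\le r$. Thus $a_q<1/K$ for $q\ge2r$, and $\tau\le ra_r+1\le2$. ∎

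### Proof of the upper bound in Theorem 2

Fix $\psi$, and put $v_i=e^{-\ell_i(\psi)}/Z_i$ and $\alpha=\sum_iv_i$. We may assume $\ln\alpha\ge\sqrt{\ln K}$. Number the clients so that $v_1$ is largest. Then
$$v_1\prod_{i>1}(1+v_i)\ge\alpha.$$
Indeed, if $v_1\ge1$, the left side is at least $v_1(1+\alpha-v_1)\ge\alpha$. If $v_1<1$, it is at least $(\alpha/K)2^{\alpha-1}$, which exceeds $\alpha$ for large $K$.

Replacing model $j$ by $\psi$ multiplies $Z_i$ by $1+v_i-w_{ij}$. This is at least $v_1$ for $i=1$, and at least $(1+v_i)(1-w_{ij})$ for $i>1$. Stability therefore gives
$$\sum_{i>1}-\ln(1-w_{ij})\ge\ln\alpha\qquad\text{for every }j.$$

Define private models and patrons as before, but with $\rho=1/\ln\alpha$ and using only the clients $i>1$. There are $H\ge1$ non-private models and $H-1$ non-patrons. So some non-private model $j$ receives weight at most one from the non-patrons. If it receives weight $X$ from the patrons, then (7) gives
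$$(1-\rho)\ln\alpha\le X+\ln(1/\rho).$$
Also $\lambda\ge g_j(1)\ge(1-\rho/2)X$. Hence $\ln\alpha\le(1+o(1))\lambda$, and (6) proves (3). ∎

## C Proof of the Lower Bounds

We use the notation of Section 4, with $\gamma$ fixed and $K$ large.

**(1) The levels fit.** We claim that $T^8e^TN_1=o(K)$. If $h=1$, this follows from $N_1\le2T\le2\ln K$ and $e^T\le K(\ln K)^{-20}$.

Otherwise put $D=(1-\gamma)\sqrt{\ln K\ln\ln K}$. Then $T-T_1\le D+\ln\ln K$, $h=O(D)$ and $T=o(\ln K)$. Thus
$$\ln(T^8e^TN_1)=\sum_{1\le k<h}(T-T_k)+o(\ln K).$$
There are $O(\sqrt{\ln K}/\ln\ln K)$ indices with $T_k<\sqrt{\ln K}/\ln\ln K$, and together they contribute $o(\ln K)$. All later increments of $T_k$ are at least $(\frac12-o(1))\ln\ln K$. The remaining terms therefore sum to at most
$$(1+o(1))\frac{D^2}{\ln\ln K}=\big((1-\gamma)^2+o(1)\big)\ln K,$$
which proves the claim.

It follows that $N_0\ge0.9K$, and that $N_k\ge T^8e^{T-T_k}N_{k+1}$ for every $0\le k<h$. In particular, $0<a_k<1$. With $b_k=a_kN_{k+1}$, we have
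$$\frac{N_ka_k}{1+b_k}=T_{k+1},\qquad b_k\le2T^{-7}e^{T_k-T}.\tag{17}$$

**(2) The effect of a change.** Change at most $r$ models, and let $n_c$ be the new multiplicity of type $c$. We may assume that every client keeps a positive likelihood, since otherwise $F=-\infty$. In particular, $n_\star\ge1$.

Let $d_k$ be the change in the number of models with types in $V_k$, and let $d_\star=n_\star-1+n_\dagger\ge0$. These changes sum to zero. Let $E$ be the sum of the positive ones.

The special clients change $F$ by
$$L\ln n_\star+\ln\Big(1+\frac{(2^L-1)n_\dagger}{n_\star}\Big)\le\min\big\{Td_\star,\ (L+1)\ln(1+d_\star)+T\big\}.\tag{18}$$
Put $x_k=a_k(N_{k+1}+d_{k+1})$. By (17), the clients of level $k<h$ change $F$ by
$$N_k\ln\Big(1+\frac{T_{k+1}d_{k+1}}{N_k}\Big)+\sigma_k,\qquad\sigma_k=\sum_{v\in V_k}\ln\frac{n_v+x_k}{1+x_k}.$$
We regroup these terms by assigning to level $k$ the amount
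$$G_k=N_{k-1}\ln\Big(1+\frac{T_kd_k}{N_{k-1}}\Big)+\sigma_k.$$
Here the first term is omitted for $k=0$, and $\sigma_h=0$.

The function $f(n)=\ln\frac{n+x_k}{1+x_k}$ is strictly concave and vanishes at $1$. On the nonnegative integers it is at most $(n-1)f(2)$. When $x_k>0$, it is also at most $(n-1)\ln(1+1/x_k)$. Together with Jensen's inequality, these give
$$
\sigma_k\le\begin{cases}\min\{d_k\ln2,\ N_k\ln(1+d_k/N_k)\},&d_k\ge0,\\ d_k\ln(1+1/x_k),&d_k<0.\end{cases}\tag{19}
$$
In the second case $x_k>0$, because some client of level $k$ has lost its own type.

If $E=0$, strict concavity shows that $F$ decreases unless the multiset is unchanged. Assume from now on that $E>0$.

Call level $k$ a *donor* if $d_k<0$. A donor $k<h$ has $G_k\le-|d_k|\kappa_k$, where
$$\kappa_k=T_k+\ln(1+1/x_k).$$
If $h$ is a donor, then $G_h<-|d_h|T$. Every level that receives models gains at most $T$ per model, because $T_k+\ln2<T$ for $k<h$. The same bound holds for the special clients by (18). Hence $F$ strictly decreases if every donor $k<h$ has $\kappa_k>T$.

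**(3) Cheap donors do not help.** Otherwise choose the donor $k<h$ with the smallest $\kappa_k$, and write $\kappa=\kappa_k\le T$. The donors together lose at least $\kappa E$. Moreover, $x_k\ge e^{T_k-T}$, so (17) gives
$$\frac{b_k}{x_k}\le2T^{-7},\qquad E\ge d_{k+1}=N_{k+1}\Big(\frac{x_k}{b_k}-1\Big)\ge T^6N_{k+1}.\tag{20}$$
We bound the gains in three parts.

*Higher levels.* The function $N\mapsto N\ln(1+TE/N)$ is increasing. So each level above $k+1$ gains at most
$$2N_{k+1}\ln(1+TE/N_{k+1})=O(ET^{-5}),$$
and there are at most $2T$ such levels. By (18)–(20), the gain of the special clients and the term $\sigma_{k+1}$ are also at most $o(E)$. These gains total at most $o(E)$.

*Lower levels.* A level below $k$ gains at most $T_{k-1}+\ln2\le\kappa-0.006$ per model received.

*Level $k+1$.* Put $y=T_{k+1}d_{k+1}/N_k>0$ and
$$z=\frac y{1+y}=\frac{x_k-b_k}{1+x_k}\in(0,1).$$
The inequality $\ln u\le(u-1/u)/2$ for $u\ge1$ gives $\ln(1+y)/y\le1-z/2$. Thus the first term of $G_{k+1}$ is at most $T_{k+1}(1-z/2)$ per model. By (20),
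$$\kappa=T_k+\ln(1/z)+\ln(1-b_k/x_k)=T_k+\ln(1/z)-o(1).$$
We claim that
$$\ln(1/z)+T_{k+1}z/2\ge T_{k+1}-T_k+0.05.\tag{21}$$

- If $k\ge1$, then $T_{k+1}\ge1.5$, so the left side is at least $0.75$. Minimizing over all $z>0$ shows that it is also at least $1+\ln(T_{k+1}/2)\ge\ln T_k+0.3$.
- If $k=0$ and $T_1=0.8$, then $y\le0.8K/N_0\le1$ and $z\le1/2$. The left side is at least $\ln2+0.2>0.85$.
- If $k=0$ and $T_1=s-20\ln\ln K$, then $d_1\le r$ gives $z\le2r\ln K/K$. The left side is at least $s-\ln(2\ln K)>T_1+1$.

This proves (21). The gain per model in this part is therefore at most $\kappa-0.006$. That gain is positive, so $\kappa-0.006>0$.

Adding the three parts and subtracting the donors' loss, $F$ changes by at most $-0.006E+o(E)<0$. So the reference configuration is strictly better than every other multiset within $r$ replacements.

**(4) Conclusion.** Lemma 2 below gives $r$-stable least-squares configurations whose likelihoods are arbitrarily close to those of the reference configuration. Their largest load is then at least $L-1$. The last client gains at least $\ln(2^L-1)-1$ by leaving. By (4), letting $\gamma\to0$ proves the lower bounds in both theorems. ∎

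**Lemma 2.** *Fix the federation above, and let $c_1,\dots,c_K$ be the reference types. There is a sequence of strongly convex least-squares losses, with $r$-stable configurations $\Phi$, along which $e^{-\ell_i(\phi_j)}\to u_i(c_j)$ and $\inf\ell_i\to0$ for all $i,j$.*

*Proof.* Give the parameter vector one coordinate $\phi[c]$ for each type $c$. Let $C_i$ be the set of types with positive likelihood for client $i$, and let $f_i$ be the type with likelihood $1$. Let $\theta_i$ be the common likelihood of the other types in $C_i$, with $\theta_i=1$ if there are none. Define
$$\ell_i(\phi)=\ln(1/\theta_i)\,(1-\phi[f_i])^2+P\Big(1-\sum_c\phi[c]\Big)^2+P\sum_{c\notin C_i}\phi[c]^2+\frac{\|\phi\|^2}P.$$
This is a strongly convex sum of squares of affine functions, and hence a linear regression loss. At the basis vector $\mathbf e_c$, we have $e^{-\ell_i(\mathbf e_c)}\to u_i(c)$ as $P\to\infty$. In particular, $\inf\ell_i\to0$.

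Fix $\xi>0$. We claim that for large $P$, the closed sets
$$\mathcal S_c=\{\phi:\ e^{-\ell_i(\phi)}\le u_i(c)+\xi\text{ for all }i\}$$
cover the parameter space. If not, take uncovered points along a sequence $P\to\infty$ for which every likelihood converges, say to $u_i^\infty\in[0,1]$. Let $I=\{i:u_i^\infty>0\}$. It suffices to find a type $c$ with $u^\infty\le u(c)$ coordinatewise, since the points would then eventually lie in $\mathcal S_c$.

Such a type clearly exists if $|I|\le1$. Otherwise, the coordinates outside $\Sigma=\bigcap_{i\in I}C_i$ tend to zero, while the sum of all coordinates tends to one. So $\Sigma$ is nonempty.

- If $\Sigma=\{c\}$, the points converge to $\mathbf e_c$, and $u^\infty\le u(c)$.
- If $|\Sigma|\ge2$, then $I$ lies within one level $k$, and $\Sigma=V_{k+1}$. Hence $\phi[f_i]\to0$ and $u_i^\infty\le a_k$ for every $i\in I$. Any $c\in V_{k+1}$ will do.

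This proves the claim.

Now let $\Phi$ maximize $F$ over $\prod_j\mathcal S_{c_j}$. For large $P$, each $\mathcal S_c$ contains $\mathbf e_c$. The maximum is attained, because the likelihoods are positive and vanish at infinity, and $F$ is increasing in each of them.

Let $\xi\to0$, with $P\to\infty$ large enough for each $\xi$. Comparison with $(\mathbf e_{c_j})_j$ shows that $F(\Phi)$ is at least the reference value minus $o(1)$. Every likelihood in $\Phi$ is at most its reference value plus $\xi$. So every likelihood converges to its reference value.

Finally, replace at most $r$ models of $\Phi$, and assign each new model a type $c$ whose set $\mathcal S_c$ contains it. If the multiset of types is unchanged, $F$ does not increase, by the choice of $\Phi$ and the symmetry of $F$. Otherwise the multiset is one of finitely many that are strictly worse than the reference, so $F$ decreases once $\xi$ is small. Thus $\Phi$ is $r$-stable. ∎
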